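\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Online Inverse Linear Optimization with Persistent Suboptimality:\\
Minimax Regret, a Tight Trade-off, and the Price of Properness}
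\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a learner repeatedly predicts an agent's linear objective from the agent's past, possibly suboptimal, actions.
Sakaue et al.~(2025) proved a regret bound of $O(n\ln T+\sqrt{n\Delta_T\ln T})$, where $n$ is the dimension, $T$ is the number of rounds, and $\Delta_T$ is the agent's total suboptimality.
Later work removed both logarithms.
For an agent who is at most $\delta$-suboptimal in every round, these bounds are of order at least $\sqrt{n\delta T}$.
We show that the minimax regret against such an agent is $\Theta(n+\delta\sqrt{nT\ln(1/\delta)})$, so the original bound can be improved in a second direction.
Our main result is that the two improvements are incompatible.
Any learner that beats $\sqrt{n\delta T}$ by a large factor $\gamma$ against such agents incurs $\Omega(\sqrt{n\Delta\ln\gamma})$ regret against some other agent whose total suboptimality is at most $\Delta=\delta T$.
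In particular, a gain polynomial in $T$ brings back the whole $\sqrt{n\Delta\ln T}$ term.
A deterministic algorithm matches this trade-off up to constant factors throughout the range of $\gamma$.
Finally, the trade-off disappears if the learner may choose an action after seeing the feasible set, which separates proper from improper learning in this problem.
\end{abstract}

\section{Introduction}\label{sec:intro}
People and organizations seldom state the objectives they pursue, but their decisions can be observed.
Inverse optimization uses these decisions to recover an objective that explains them \cite{AO01,CMZ25}.
Since real decisions are only approximately optimal, we need to know how the guarantees of a method degrade with their errors.

We study the online linear model of B\"armann et al.~\cite{BPS17}.
An \emph{agent} has a hidden objective vector $c^*\in\R^n$.
In each round $t=1,\dots,T$, a \emph{learner} announces a prediction $\hat c_t$ and then sees a feasible set $X_t$ and the agent's action $x_t\in X_t$.
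The prediction induces an action $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$, and the \emph{regret} is $\sum_t\inpr{c^*,x_t-\hat x_t}$.
Let $\delta_t$ be the amount by which $x_t$ falls short of the optimum for $c^*$, and let $\Delta_T=\sum_t\delta_t$.
In this section, the scale parameter $B$ of Assumption~\ref{ass} is set to one.

Sakaue, Tsuchiya, Bao, and Oki \cite[Theorem~4.1]{STBO25} used MetaGrad \cite{vEK16} to obtain a regret bound of $O(n\ln T+\sqrt{n\Delta_T\ln T})$.
Sakaue \cite{S26b} recently improved it to $O(n+\sqrt{n\Delta_T})$, which is the best possible function of $n$ and $\Delta_T$.
This might seem to settle the matter.
However, the square root was motivated in \cite{STBO25} by agents whose errors are small but never stop, and the offline guarantee of that paper assumes a bound $\delta_t\le\delta$ on every observation.
We call such agents \emph{$\delta$-persistent}.
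A bound in terms of $\Delta_T$ cannot tell them from agents who make $\delta T$ errors of constant size, and gives $\sqrt{n\delta T}$ for both.
How much better can a learner do against persistent agents, and what must it give up against the others?

\begin{table}[t]
\caption{Regret bounds for $B=1$ and $\Delta=\delta T$, omitting additive terms of $n$ (or $n\ln T$ in the first row).
The parameter $\gamma$ ranges from a constant up to the value at which $\sqrt{n\delta T}/\gamma$ reaches the order of the minimax regret for $\delta$-persistent agents; see Corollary~\ref{cor:frontier}.}
\label{tab}
\medskip
\centering
\begin{tabular}{llll}
\toprule
 & Learner & If $\max_t\delta_t\le\delta$ & If $\sum_t\delta_t\le\Delta$\\
\midrule
Sakaue et al.~\cite{STBO25} & Proper & $O(\sqrt{n\delta T\ln T})$ & $O(\sqrt{n\Delta\ln T})$\\
Sakaue \cite{S26b} & Proper & $O(\sqrt{n\delta T})$ & $O(\sqrt{n\Delta})$\\
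This work (Section~\ref{sec:upper}) & Proper & $\sqrt{n\delta T}/\gamma$ & $O(\sqrt{n\Delta\ln\gamma})$\\
This work (Appendix~\ref{app:improper}) & Improper & $O(\delta\sqrt{nT\ln(1/\delta)})$ & $O(\sqrt{n\Delta})$\\
\midrule
Lower bound (Section~\ref{sec:lower}) & Any & $\Omega(\delta\sqrt{nT\ln(1/\delta)})$ & $\Omega(\sqrt{n\Delta})$\\
Lower bound (Section~\ref{sec:tradeoff}) & Proper & If at most $\sqrt{n\delta T}/\gamma$, & then $\Omega(\sqrt{n\Delta\ln\gamma})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We answer both questions up to constant factors; see Table~\ref{tab}.
We first give a deterministic learner whose regret depends on the \emph{squared} suboptimalities (Theorem~\ref{thm:upper}).
Without any information about the agent's errors, it achieves $O(n+\sqrt{n\ln T\sum_t\delta_t^2})$.
When $\delta$ is known, it achieves $O(n+\delta\sqrt{nT\ln(1/\delta)})$ against $\delta$-persistent agents.
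We prove a matching lower bound, including the logarithm (Theorem~\ref{thm:lower}).

Our main result is a lower bound on the cost of this improvement (Theorem~\ref{thm:tradeoff}).
A learner that gains a factor of $\gamma$ against $\delta$-persistent agents must lose a factor of $\Omega(\sqrt{\ln\gamma})$ against other agents with the same budget $\Delta=\delta T$.
This holds for randomized learners that know all the parameters, under any tie-breaking rule, and on instances fixed in advance.
Our algorithm attains the trade-off (Corollary~\ref{cor:frontier}).
Thus, the $\sqrt{n\Delta\ln T}$ term of \cite{STBO25} is optimal among learners that gain a power of $T$ against persistent agents.
Conversely, every learner with the $O(n+\sqrt{n\Delta_T})$ guarantee incurs $\Omega(\sqrt{n\delta T})$ against them.

Finally, we identify the source of the trade-off.
The above protocol is \emph{proper}: the learner commits to $\hat c_t$ before $X_t$ is revealed.
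We show that a learner who sees $X_t$ first can attain both optimal rates at once (Theorem~\ref{thm:improper}).

\subsection{Related work}\label{sec:related}
For optimal agents, regret logarithmic in $T$ was obtained in \cite{BFL25,GGK21,STBO25}.
On the Euclidean unit ball, the bound then fell to $O(n)$ \cite{D26,C26} and to the optimal $O(\sqrt n)$, first with an improper learner \cite{S26a} and then with efficient proper ones \cite{G26,Z26}.
Properness therefore costs only a constant factor in that setting, unlike in ours.
The closest work on suboptimal agents is \cite{S26b}.
On subsets of the Euclidean unit ball with gradient bound $G$, it gives $O(G\sqrt n+\sqrt{G\sqrt n\,\Delta_T})$ without knowing $\Delta_T$.
The entry in Table~\ref{tab} follows by the change of coordinates in the proof of Theorem~\ref{thm:upper}.

Our algorithm is a reweighted version of the preference perceptron \cite{SJ12} and builds on the revocation technique of Gupta et al.~\cite{G26}.
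The idea of discarding a rank-one metric update once the iterate has moved far enough is theirs, as is the analysis that reinserts the surviving updates in order.
Sakaue \cite{S26b} added a tolerance parameter for suboptimal feedback, and we follow Zhou \cite{Z26} in describing an update as a continuous motion.
What is new here is a tolerance that varies with the feedback direction, together with a bound on the squared tolerances summed over all rounds.
Bounds in terms of squared payoffs are classical in prediction with expert advice \cite{CMS07}.

Trade-offs between regret guarantees are also known for expert advice, where very small regret to one benchmark costs the square root of a logarithm against others \cite{EKMW08,K13}.
Our lower bound is in this spirit.
The additional difficulty is to make the logarithm \emph{multiply} the dimension, while keeping every favored comparator consistent with a persistent agent.

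\section{Preliminaries}
\subsection{Problem setting}
Let $\Theta\subseteq\R^n$ be a known compact convex set.
An \emph{instance} consists of $c^*\in\Theta$ and a fixed sequence $(X_t,x_t)_{t=1}^T$, where $X_t\subseteq\R^n$ is compact and $x_t\in X_t$.
A \emph{proper} learner chooses $\hat c_t\in\Theta$ based on $(X_s,x_s)_{s<t}$, and its action is some $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$.
This is the protocol of \cite{STBO25}.
An \emph{improper} learner may choose any $\hat x_t\in X_t$ based on $(X_s,x_s)_{s<t}$ and $X_t$.
Both may be randomized.
We define
\[
R_T=\sum_{t=1}^T\inpr{c^*,x_t-\hat x_t},\qquad
\delta_t=\max_{x\in X_t}\inpr{c^*,x-x_t},\qquad
\Delta_T=\sum_{t=1}^T\delta_t .
\]
An instance is \emph{$\delta$-persistent} if $\delta_t\le\delta$ for all $t$.
For a proper learner, let $r_t=\inpr{c^*-\hat c_t,x_t-\hat x_t}$ and $\tilde R_T=\sum_t r_t$.
Since $\hat x_t$ is optimal for $\hat c_t$, we have
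\begin{equation}\label{eq:rt}
r_t\ge\inpr{c^*,x_t-\hat x_t}\ge-\delta_t,
\end{equation}
and hence $R_T\le\tilde R_T$.
We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and $\norm{\cdot}$ denotes the Euclidean norm.

\subsection{Boundedness assumptions and cube instances}
We adopt the normalization of \cite{STBO25}.
\begin{assumption}\label{ass}
The Euclidean diameters of $\Theta$ and of each $X_t$ are at most $D$ and $K$, respectively.
A number $B\in(0,DK]$ satisfies $\inpr{c-c',x-x'}\le B$ for all $t$, all $c,c'\in\Theta$, and all $x,x'\in X_t$.
\end{assumption}
The learner knows $D$, $K$, $B$, and $T$. We also use
\[
\bar B=\min\{B,DK/\sqrt n\}\qquad\text{and}\qquad Q_T=\sum_{t=1}^T\min\{\delta_t,B\}^2\le B\Delta_T .
\]
Our lower bounds need only two actions per round.
\begin{definition}
A \emph{cube instance} has $\Theta=\{1\}\times[0,1]^{n-1}$, and each $X_t$ has the form $\{0,x\}$ with $\norm{x}_1\le B$.
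A round with $X_t=\{0\}$ is \emph{idle}.
\end{definition}
For $n\ge2$, cube instances satisfy Assumption~\ref{ass} with $D=\sqrt{n-1}$ and $K=B$, so $\bar B$ is within a factor of $\sqrt2$ of $B$.
We write $c=(1,\theta)$ and specify a vector $x$ by the affine function $\theta\mapsto\inpr{c,x}$.

\subsection{Standard facts}
We use the following results.
\begin{itemize}
\item[(F1)] An origin-symmetric convex body in $\R^d$ has a linear image that lies between the Euclidean balls of radii $1/\sqrt d$ and $1$ centered at the origin \cite{J48}.
\item[(F2)] Let $v$ be the Euclidean projection of $p$ onto a closed convex cone $\Ccal$. Then $\inpr{p-v,v}=0$, and $\inpr{p-v,u}\le0$ for all $u\in\Ccal$.
\item[(F3)] A binomial random variable with integer mean $k$ is at most $k$ with probability at least $1/2$ \cite{KB80}.
\item[(F4)] A zero-sum game with compact metric strategy sets and a continuous payoff has a saddle point in mixed strategies \cite{G52}.
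\end{itemize}

\section{A regret bound in terms of squared suboptimality}\label{sec:upper}
This section presents the learner that shows our lower bounds to be tight.
Its core is Algorithm~\ref{alg}, which receives vectors $z_1,z_2,\dots$ and keeps a weighted sum $p=\sum_i w_iz_i$ short, using weights $w_i\in[1,1+2\eps_i]$.
In our application, $z_t$ represents $x_t-\hat x_t$.
Giving it a weight above one can then hurt only when the agent errs, and by at most $2\eps_t\delta_t$.
The aim is to keep both $\norm{p}$ and the \emph{tolerances} $\eps_t$ small.

\begin{algorithm}[t]
\caption{Reweighted perceptron with parameters $\alpha,\beta>0$}\label{alg}
\begin{algorithmic}[1]
\State Set $p=0\in\R^d$ and $\Acal=\emptyset$. Define $\eps(\sigma)=\min\{1,\sqrt{\alpha^2+\beta\sigma}\}$.
\State Throughout, let $H$ denote $I+\sum_{i\in\Acal}\kappa_iz_iz_i^\top$ for the current active set $\Acal$.
\For{$t=1,\dots,T$}
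\State Output $p_t=p$ and receive $z_t$. If $z_t=0$, set $w_t=1$ and $\sigma_t=\eps_t=0$, and go to the next round.
\State Raise $w_t$ from $0$ at unit speed, with $\dot p=H^{-1}z_t$ and $\dot w_i=-\kappa_i\inpr{z_i,\dot p}$ for $i\in\Acal$.
\State Whenever $w_i$ with $i\in\Acal$ reaches $1$ or $1+2\eps_i$, remove $i$ from $\Acal$ permanently.
\State Stop as soon as $w_t=1+\eps(z_t^\top H^{-1}z_t)$, tested after any removals at that moment.
\State Set $\sigma_t=z_t^\top H^{-1}z_t$, $\eps_t=\eps(\sigma_t)$, and $\kappa_t=\eps_t^2/(16\sigma_t)$. Then add $t$ to $\Acal$.
\EndFor
\end{algorithmic}
\end{algorithm}

The motion in each round has finitely many linear pieces, because every breakpoint removes an index.
Removals can only increase $z_t^\top H^{-1}z_t$.
Thus, $1+\eps(z_t^\top H^{-1}z_t)-w_t$ starts positive, jumps only upward, and reaches zero at some $w_t\le2$.
The identity $p=\sum_iw_iz_i$ is maintained, since $z_t+\sum_{i\in\Acal}\dot w_iz_i=z_t-(H-I)H^{-1}z_t=\dot p$.

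\begin{proposition}\label{prop:core}
Suppose that $\norm{z_t}\le1$ and $\inpr{p_t,z_t}\le0$ for all $t$.
Let $S=17d\bigl(1+\beta^{-1}\ln(1+\beta/\alpha^2)\bigr)$.
Then, for every $u\in\R^d$,
\[
\sum_{t=1}^T\inpr{u,z_t}\le\sqrt{8S}\,\norm{u}+2\alpha\sum_{t=1}^T\inpr{u,z_t}_-+\sqrt{8\beta S\sum_{t=1}^T\inpr{u,z_t}_-^2}.
\]
\end{proposition}
\begin{proof}
Rounds with $z_t=0$ contribute nothing, so we ignore them.
Let $\Acal^*$, $p^*$, and $w_i^*$ denote the final values.

\emph{Step 1: charging everything to the final active set.}
Since $p=\sum_iw_iz_i$ at all times, we have $\frac12\norm{p^*}^2=\sum_iE_i$, where $E_i=\int\inpr{z_i,p}\,\mathrm dw_i$ is integrated over the entire run.
Let $b_i=\inpr{z_i,p_i}\le0$.
During round $i$, the quantity $\inpr{z_i,p}-b_i$ grows from zero at rate $z_i^\top H^{-1}z_i\le\sigma_i$, while $w_i$ grows to $1+\eps_i\le2$.
Its integral over that round is therefore at most $2\sigma_i$, and its value $\zeta_i$ at the end of the round lies in $[0,2\sigma_i]$.
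As long as $i$ is active afterward,
\[
\inpr{z_i,p}-b_i=\zeta_i-(w_i-1-\eps_i)/\kappa_i .
\]
After removal, $w_i$ is constant.
With $a_i=w_i^*-1-\eps_i\in[-\eps_i,\eps_i]$, we obtain
\[
E_i\le b_iw_i^*+2\sigma_i+\zeta_ia_i-\frac{a_i^2}{2\kappa_i}\le4\sigma_i-8\sigma_i\frac{a_i^2}{\eps_i^2}.
\]
A removed index has $|a_i|=\eps_i$. Summing over $i$ gives
\begin{equation}\label{eq:energy}
\frac12\norm{p^*}^2+4\sum_{i\notin\Acal^*}\sigma_i\le4\sum_{i\in\Acal^*}\sigma_i .
\end{equation}

\emph{Step 2: $\sum_{i\in\Acal^*}\sigma_i\le S$.}
Start from $J=I$ and add the matrices $\kappa_iz_iz_i^\top$ for $i\in\Acal^*$ in increasing order of $i$.
Just before $i$ is added, $J$ is dominated by the matrix $H$ that defined $\sigma_i$, since all earlier members of $\Acal^*$ were active at that time.
Hence, $y=z_i^\top J^{-1}z_i$ satisfies $y\ge\sigma_i$, and
\[
\frac{\kappa_iy}{1+\kappa_iy}\ge\frac{\kappa_i\sigma_i}{1+\kappa_i\sigma_i}\ge\frac{\eps_i^2}{17}.
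\]
We track two nonnegative potentials.
The first is $\tr J^{-1}$, which starts at $d$.
By the Sherman--Morrison formula and $\norm{J^{-1}z_i}\ge y$, adding $i$ decreases it by at least $\kappa_iy^2/(1+\kappa_iy)\ge\eps_i^2\sigma_i/17$.
The indices with $\eps_i=1$ therefore contribute at most $17d$ to $\sum_{i\in\Acal^*}\sigma_i$.

The second is $\ln\det(J+\rho I)-\ln\det J$ with $\rho=\beta/\alpha^2$, which starts at $d\ln(1+\rho)$.
Let $y'=z_i^\top(J+\rho I)^{-1}z_i$.
The function $\lambda\mapsto\lambda/(1+\rho\lambda)$ is concave and vanishes at zero, and $\norm{z_i}\le1$.
Jensen's inequality in an eigenbasis of $J^{-1}$ thus gives $y'\le y/(1+\rho y)$.
By the matrix determinant lemma, adding $i$ decreases the potential by
\[
\ln\frac{1+\kappa_iy}{1+\kappa_iy'}\ge\frac{\kappa_i(y-y')}{1+\kappa_iy}\ge\frac{\kappa_iy}{1+\kappa_iy}\cdot\frac{\rho y}{1+\rho y}\ge\frac{\eps_i^2}{17}\cdot\frac{\rho\sigma_i}{1+\rho\sigma_i}.
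\]
If $\eps_i<1$, then $\eps_i^2=\alpha^2(1+\rho\sigma_i)$, and the right-hand side equals $\beta\sigma_i/17$.
These indices therefore contribute at most $17d\ln(1+\rho)/\beta$, which proves the claim.

\emph{Step 3: conclusion.}
By \eqref{eq:energy} and Step~2, $\norm{p^*}^2\le8S$ and $\sum_{t=1}^T\sigma_t\le2S$.
Moreover, $0\le w_t^*-1\le2\eps_t\le2\alpha+2\sqrt{\beta\sigma_t}$. Hence,
\[
\sum_t\inpr{u,z_t}=\inpr{u,p^*}-\sum_t(w_t^*-1)\inpr{u,z_t}\le\sqrt{8S}\,\norm{u}+\sum_t\bigl(2\alpha+2\sqrt{\beta\sigma_t}\bigr)\inpr{u,z_t}_- ,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now convert this procedure into a proper learner.
\begin{theorem}\label{thm:upper}
For any $\Delta\ge0$ and $\gamma\ge2$, there is a deterministic proper learner such that, whenever $\sum_t\min\{\delta_t,B\}\le\Delta$,
\[
R_T\le\tilde R_T\le117\max\biggl\{\bar Bn,\ \frac{\sqrt{\bar Bn\Delta}}{\gamma}\biggr\}+41\sqrt{nQ_T\ln\gamma}.
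\]
\end{theorem}
\begin{proof}
Let $G=\bar B\sqrt n=\min\{B\sqrt n,DK\}$ and fix $c_0\in\Theta$.
There is an injective affine map $\phi$ from $\Theta$ into the unit ball of $\R^n$ with the following property: for each $g\in X_t-X_t$, some $g^\phi$ with $\norm{g^\phi}\le G$ satisfies $\inpr{c-c',g}=\inpr{\phi(c)-\phi(c'),g^\phi}$ for all $c,c'\in\Theta$.
Indeed, if $G=DK$, take $\phi(c)=(c-c_0)/D$.
Otherwise, apply (F1) to $\Theta-\Theta$ within its linear span, and let $\phi(c)$ be the image of $c-c_0$.
A linear functional bounded by $B$ on a ball of radius $1/\sqrt n$ has norm at most $B\sqrt n$, as required.

Run Algorithm~\ref{alg} with $d=n+1$ and
\[
m=\max\Bigl\{1,\gamma^{-1}\sqrt{\Delta/(\bar Bn)}\Bigr\},\qquad \alpha=\frac1{\gamma^2m},\qquad\beta=\frac{\ln\gamma}{m^2}.
\]
Let $v_t$ be the projection of $p_t$ onto the closed convex cone $\Ccal=\{\eta(1,\phi(c)):\eta\ge0,\ c\in\Theta\}$.
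Predict any $\hat c_t\in\Theta$ such that $v_t$ is a nonnegative multiple of $(1,\phi(\hat c_t))$.
After the feedback, let $g_t=(x_t-\hat x_t)^\phi$ and $\nu_t=p_t-v_t$, and set
\[
z_t'=\frac{\bigl(-\inpr{\phi(\hat c_t),g_t},\ g_t\bigr)}{2G},\qquad
z_t=z_t'-\frac{\inpr{\nu_t,z_t'}_+}{\norm{\nu_t}^2}\,\nu_t,
\]
with $z_t=z_t'$ if $\nu_t=0$.
This correction is the constraint reduction of Cutkosky \cite{C20}.

We have $\norm{z_t}\le\norm{z_t'}\le1$, $\inpr{v_t,z_t'}=0$, and $\inpr{\nu_t,z_t}\le0$.
Together with (F2), these give $\inpr{p_t,z_t}\le0$.
The vector $u=(1,\phi(c^*))\in\Ccal$ has $\norm u\le\sqrt2$, and (F2), \eqref{eq:rt}, and Assumption~\ref{ass} give
\[
2G\inpr{u,z_t}\ge2G\inpr{u,z_t'}=r_t\ge-\min\{\delta_t,B\}.
\]
Proposition~\ref{prop:core} therefore yields $\tilde R_T\le8G\sqrt S+2\alpha\Delta+\sqrt{8\beta SQ_T}$.
Since $1+\beta/\alpha^2=1+\gamma^4\ln\gamma\le\gamma^5$ and $d\le2n$, we have $S\le34n(1+5m^2)\le204nm^2$.
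Also, $\Delta\le\gamma^2m^2\bar Bn$ implies $\alpha\Delta\le m\bar Bn$.
The claim follows from $8\sqrt{204}+2\le117$ and $\sqrt{8\cdot204}\le41$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $T\ge2$. Each of the following bounds is achieved by a deterministic proper learner:
\begin{itemize}
\item[(i)] $\tilde R_T=O\bigl(\bar Bn+\sqrt{nQ_T\ln T}\bigr)$ on all instances;
\item[(ii)] $\tilde R_T=O\bigl(\bar Bn+\delta\sqrt{nT\ln(2+\bar B/\delta)}\bigr)$ on all $\delta$-persistent instances, for a given $\delta>0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\Delta=BT$ and $\gamma=2\sqrt T$, and use $B\le\bar Bn$.
For (ii), take $\Delta=\delta T$ and $\gamma=2+\bar B/\delta\ge\sqrt{\bar B/\delta}$, and use $Q_T\le\delta^2T$.
\end{proof}

Compared with \cite[Theorem~4.1]{STBO25}, part (i) replaces $B\Delta_T$ with the smaller quantity $Q_T$ and has no logarithm in the additive term.
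For optimal agents, it recovers the $O(DK\sqrt n)$ rate of \cite{S26a,G26}.
As the learner is deterministic, the bounds also hold for adaptively chosen feedback.

\paragraph{Time complexity.}
Once $\phi$ is fixed, each round takes one linear optimization over $X_t$ and one Euclidean projection onto $\Ccal$.
The motions have at most $2T$ linear pieces in total, since each index is removed at most once.
Maintaining $H^{-1}$ by rank-one updates, the remaining work is $O(n^2+nT)$ arithmetic operations per round on average.
Unlike the cost of the online Newton step in \cite{STBO25}, this depends on $T$.

\subsection{Online-to-batch conversion}
Let $\ell_{X,x}(c)=\max_{x'\in X}\inpr{c,x'-x}$ be the suboptimality loss.
The following result has the same hypothesis as \cite[Corollary~4.2]{STBO25}, whose leading term is of order $\sqrt{\delta Bn\ln T/T}$.
\begin{corollary}
Let $(X,x),(X_1,x_1),\dots,(X_T,x_T)$ be i.i.d., with $\ell_{X,x}(c^*)\le\delta$ almost surely.
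The average prediction $\bar c=\frac1T\sum_t\hat c_t$ of the learner in Corollary~\ref{cor:upper}(ii) satisfies
\[
\E\bigl[\ell_{X,x}(\bar c)-\ell_{X,x}(c^*)\bigr]=O\biggl(\frac{Bn}T+\delta\sqrt{\frac{n\ln(2+B/\delta)}{T}}\biggr).
\]
\end{corollary}
\begin{proof}
We have $\ell_{X_t,x_t}(\hat c_t)-\ell_{X_t,x_t}(c^*)\le r_t$, and $\hat c_t$ is independent of $(X_t,x_t)$.
By the convexity of $\ell_{X,x}$, the left-hand side is at most $\E[\tilde R_T]/T$.
\end{proof}

\section{Lower bound for persistent suboptimality}\label{sec:lower}
We show that Corollary~\ref{cor:upper}(ii) cannot be improved, even by improper learners.
The proof runs the orthogonal strategy from vector balancing games \cite{Sp77} at each of $\Theta(\ln(B/\delta))$ scales of each coordinate.
Concatenating such blocks along a search tree follows an idea from agnostic online learning \cite{BPS09}.

\begin{theorem}\label{thm:lower}
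Let $T\ge n\ge2$, $0<\delta\le B/10$, $d=n-1$, and $J=\lfloor\log_{10}(B/\delta)\rfloor$.
For every learner, proper or improper, there is a $\delta$-persistent cube instance with
\[
\E[R_T]\ge\max\biggl\{\frac{Bd}8,\ \frac{\delta\sqrt{dJT}}{26}\biggr\}=\Omega\Bigl(Bn+\delta\sqrt{nT\ln(B/\delta)}\Bigr).
\]
\end{theorem}
\begin{proof}
The first term follows from the argument of \cite[Theorem~5.1]{STBO25}.
Draw $\theta^*$ uniformly from $\{0,1\}^d$.
In round $i\le d$, offer $\{0,x\}$ with $\inpr{c,x}=\frac B2(\theta_i-\frac12)$, and let the agent act optimally.
The other rounds are idle.
In each of the first $d$ rounds, the learner loses $B/4$ with probability $1/2$, so some $\theta^*$ gives $\E[R_T]\ge Bd/8$.

If $T<20dJ$, the first term is the larger one, since $\delta J\le B/10$.
We may thus assume $m=\lfloor T/(dJ)\rfloor\ge20$.
Let $A=\delta\sqrt{m/5}\ge2\delta$.

We first construct one block of at most $m$ rounds, given the preceding rounds, a coordinate $i$, and an interval $[a,b]\subseteq[0,1]$ of length at least $10\delta/B$.
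The expected regret accumulated in the block will be an affine function $F(\theta_i)$.
We track $P=(A+F(a),A+F(b))\in\R^2$, which starts at $(A,A)$.
The block ends when a coordinate of $P$ is at least $5A/4$.

Suppose that the block has not ended, both coordinates of $P$ are positive, and $\norm P^2\ge2A^2$.
Choose $v\in\R^2$ orthogonal to $P$ with $\norm v=\delta$, and let $f$ be the affine function with $f(a)=v_1$ and $f(b)=v_2$.
Offer $\{0,x\}$ with $\inpr{c,x}=f(\theta_i)$.
The slope of $f$ is at most $\sqrt2\delta/(b-a)\le B/2$ in absolute value, and $f$ has a zero in $[a,b]$ because $v_1v_2<0$.
Hence, $\norm x_1\le B$.
Both actions are at most $\delta$-suboptimal whenever $\theta_i\in[a,b]$.

Let $\pi$ be the probability that the learner chooses $x$; this number is determined by the sequence built so far.
Set $x_t=x$ if $\pi\le1/2$, and $x_t=0$ otherwise.
Then $P$ moves by $(1-\pi)v$ or $-\pi v$, respectively, so $\norm P^2$ increases by at least $\delta^2/4$.
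Before the move, each coordinate of $P$ was at least $\sqrt{2-25/16}\,A>\delta$, so both remain positive.
The block ends within $m$ rounds, because $2A^2+m\delta^2/4=13A^2/4>2(5A/4)^2$.

At the end of the block, $F\ge A/4$ at one endpoint and $F\ge-A$ at the other.
On the tenth of $[a,b]$ adjacent to the former, we have $F\ge\frac9{10}\cdot\frac A4-\frac A{10}=\frac A8$.

For each coordinate, run $J$ blocks, starting from $[0,1]$ and passing to this tenth after each block.
Every interval used has length at least $10^{1-J}\ge10\delta/B$.
Pad with idle rounds, and choose each $\theta_i^*$ in the final interval for coordinate $i$.
The resulting instance is $\delta$-persistent, and $m\ge T/(2dJ)$ gives $\E[R_T]\ge dJA/8\ge\delta\sqrt{dJT}/26$.
\end{proof}

For $\Delta\le BT/10$, applying the theorem with $\delta=B/10$ to the first $\lfloor10\Delta/B\rfloor$ rounds also gives $\Omega(Bn+\sqrt{Bn\Delta})$ under the constraint $\Delta_T\le\Delta$.
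(If that number of rounds is less than $n$, the first construction in the proof suffices.)

\section{A tight trade-off between persistent and rare errors}\label{sec:tradeoff}
We now prove that no proper learner attains the two minimax rates together.
\begin{theorem}\label{thm:tradeoff}
Let $n\ge3$ and $L\ge1$ be integers, and suppose that $0<\delta\le B/10$ and $BnL\le\Delta\le\delta T$.
If a proper learner satisfies $\E[R_T]\le U$ on every $\delta$-persistent cube instance, then there is a cube instance with $\Delta_T\le\Delta$ and
\[
\E[R_T]\ge\frac{\sqrt{Bn\Delta L}}{1000}-8^LU .
\]
\end{theorem}

The feedback in the proof has two explanations.
For objectives on one face of the cube, the agent makes many small errors.
For those on the opposite face, it makes a few large errors.
The feedback slightly favors the second face, and moving toward it earns the learner slack in its guarantee for the first.
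However, a prediction at distance $a$ from the first face lets us add noise of size $a$ in all the other coordinates, and this noise uses up slack.
As a result, the slack can grow only by a constant factor in each of $L$ phases, while the regret on the second face keeps accumulating.

\begin{proof}
By rescaling the actions, assume $B=20$, so that $\delta\le2$.
Let $d=n-2$ and write $c=(1,\theta_0,\theta_1,\dots,\theta_d)$.
Define
\[
N=\Bigl\lfloor\frac TL\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{\Delta}{20L}\Bigr\rfloor,\qquad q=\frac kN,\qquad\mu=\frac1{20}\sqrt{\frac dk},\qquad h=\frac{(1+\mu)q}{1-q}.
\]
The hypotheses give $T\ge L$ and $k\ge n$.
Hence, $\mu\le1/20$, $q\le2kL/T\le\delta/10\le1/5$, and $h\le\delta/5$.
Fix $\eps>0$ with $\eps\le\min\{\delta/20,\Delta/(5T)\}$; we will make it sufficiently small at the end.

\emph{Step 1: a tree of feedback sequences.}
Each node of the tree is a sequence of $t-1\le T$ rounds of feedback.
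If $t\le T$, this sequence determines the distribution of the learner's next prediction $(1,\hat\theta)$.
Let $a\in[0,1]$ be a median of $\hat\theta_0$.
For $i=1,\dots,d$, let $m_i\in[0,1]$ be a median of $\hat\theta_i$ conditional on $\hat\theta_0\ge a$.
The node has one child for each of the following affine functions, which we call \emph{moves}:
\begin{align*}
&\text{the small move} && f(\theta)=h(\theta_0-a),\\
&\text{the large moves} && f(\theta)=a-\theta_0+\xi a(\theta_i-m_i)\qquad(1\le i\le d,\ \xi\in\{-1,1\}).
\end{align*}
By the choice of the medians, every move satisfies $\Pr[f(\hat\theta)\le0]\ge1/4$.
Choose $\eps'\in(0,\eps]$ with $\Pr[f(\hat\theta)=\eps']=0$, and let $\pi=\Pr[f(\hat\theta)<\eps']\ge1/4$.
The child appends the round
\[
X_t=\{0,x\},\qquad x_t=x,\qquad\text{where}\quad\inpr{c,x}=\frac{f(\theta)-\eps'}{\pi}.
\]
The coefficients of $f-\eps'$ have absolute sum at most $5$, so $\norm x_1\le20=B$.
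Ties have probability zero, and the learner chooses $0$ with probability $\pi$.
For every $c^*=(1,\theta)\in\Theta$, we therefore have
\begin{equation}\label{eq:move}
\E\inpr{c^*,x_t-\hat x_t}=f(\theta)-\eps'\qquad\text{and}\qquad\delta_t\le4f(\theta)_-+4\eps .
\end{equation}
We regard a node as a sequence of length $T$ by padding it with idle rounds.

\emph{Step 2: the constraint imposed by the hypothesis.}
Write the sum of the moves leading to a node as
\[
F(\theta)=y+Y_0\theta_0+\sum_{i=1}^dY_i\Bigl(\theta_i-\frac12\Bigr),
\]
and define its \emph{slack} by $W=U+T\eps-y$.
On the face $\theta_0=0$, small moves are at least $-h$ and large moves are nonnegative.
By \eqref{eq:move}, every point of this face makes the node a $\delta$-persistent instance, since $4h+4\eps\le\delta$.
The hypothesis then gives $F(\theta)-T\eps\le U$ on this face.
Maximizing over the face, we find that every node satisfies
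\begin{equation}\label{eq:slack}
W\ge\frac12\sum_{i=1}^d|Y_i|\ge0 .
\end{equation}
The instance with only idle rounds shows that $U\ge0$, so the slack $U+T\eps$ at the root is positive.

\emph{Step 3: one phase.}
We claim the following for every $Z>0$.
From any node of depth at most $T-N$ with $W\le Z/8$, some path of $N$ moves, at most $k$ of them large, leads to a node with $W\le Z$.

Choose the $N$ moves independently.
Each is small with probability $1-q$; otherwise it is large, with $(i,\xi)$ uniform.
In this step, probabilities refer only to these choices.
A small move changes $W$ by $ha$ and leaves $Y_1,\dots,Y_d$ unchanged.
A large move changes $W$ by $-a-\xi a(\frac12-m_i)$ and $Y_i$ by $\xi a$.
Given the current node, the expected change in $W$ is thus
\begin{equation}\label{eq:drift}
(1-q)ha-qa=\mu qa .
\end{equation}

Let $s=4Z/d$, and define the convex function
\[
\psi(v)=\begin{cases}v^2/(4s)&\text{if }|v|\le2s,\\ |v|-s&\text{otherwise.}\end{cases}
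\]
Consider the potential $V=W-\frac14\sum_{i=1}^d\psi(Y_i)$.
From $0\le\psi(v)\le|v|$ and \eqref{eq:slack}, every node satisfies
\begin{equation}\label{eq:VW}
W/2\le V\le W .
\end{equation}

Suppose that the current node has $W\le Z$.
Then \eqref{eq:slack} gives $\sum_{i=1}^d|Y_i|\le sd/2$, so at least $d/2$ indices satisfy $|Y_i|\le s$.
For every $i$, the function
\[
\Gamma_i(b)=\tfrac12\psi(Y_i+b)+\tfrac12\psi(Y_i-b)-\psi(Y_i)
\]
is convex and nonnegative.
If $|Y_i|\le s$, it equals $b^2/(4s)$ on $[0,s]$, and its tangent at $b=16\mu s\le s$ gives $\Gamma_i(a)\ge8\mu a-64\mu^2s$.
Consequently, the expected increase in $\sum_{i=1}^d\psi(Y_i)$ is
\[
\frac qd\sum_{i=1}^d\Gamma_i(a)\ge\frac q2\bigl(8\mu a-64\mu^2s\bigr).
\]
Combining this with \eqref{eq:drift}, the expected change in $V$ is at most $8q\mu^2s$, whatever the value of $a$.

Let $\tau$ be the first step at which $W>Z$, or $N$ if there is no such step.
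Summing the expected changes up to $\tau$ and using \eqref{eq:VW} twice, we obtain
\[
\E[W_\tau]\le2\,\E[V_\tau]\le2\Bigl(\frac Z8+8k\mu^2s\Bigr)=2\Bigl(\frac Z8+\frac{2Z}{25}\Bigr)=0.41Z .
\]
Since $W_\tau\ge0$, Markov's inequality shows that $W\le Z$ holds throughout the phase with probability at least $0.59$.
By (F3), there are at most $k$ large moves with probability at least $1/2$.
Some path has both properties, which proves the claim.

\emph{Step 4: concatenating the phases.}
Starting at the root, apply Step~3 with $Z=8^j(U+T\eps)$ for $j=1,\dots,L$.
We reach a node with $W\le8^L(U+T\eps)$ after at most $kL$ large moves.
A small move increases $Y_0$ by $h$, and a large move decreases it by $1$.
Each phase thus increases $Y_0$ by at least $(N-k)h-k=\mu k$.

Take $\theta^*=(1,\frac12,\dots,\frac12)$.
At $\theta^*$, small moves are nonnegative and large moves are at least $-1$.
Hence, \eqref{eq:move} gives $\Delta_T\le4kL+4T\eps\le\Delta$ and
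\[
\E[R_T]\ge F(\theta^*)-T\eps=U-W+Y_0\ge\frac{L\sqrt{dk}}{20}-8^L(U+T\eps).
\]
Finally, $d\ge n/3$, $k\ge\Delta/(40L)$, and $B=20$ imply $L\sqrt{dk}/20\ge\sqrt{Bn\Delta L}/980$.
Taking $\eps$ sufficiently small completes the proof.
\end{proof}

Together with Theorem~\ref{thm:upper}, this determines the trade-off up to constant factors.
Fix $\Delta=\delta T$ and let
\[
M=\sqrt{Bn\Delta}\qquad\text{and}\qquad M_\delta=Bn+\delta\sqrt{nT\ln(B/\delta)} .
\]
When $\Delta\ge Bn$ and $\delta\le B/10$, these are the orders of the minimax regret under the constraints $\Delta_T\le\Delta$ and $\max_t\delta_t\le\delta$, respectively.

\begin{corollary}\label{cor:frontier}
Let $n\ge3$, $0<\delta\le B/10$, $C=16000$, and $C\le\gamma\le M/(CM_\delta)$.
Consider the proper learners with $\E[R_T]\le M/\gamma$ on all $\delta$-persistent cube instances.
The best worst-case expected regret that they can achieve on cube instances with $\Delta_T\le\Delta$ is $\Theta(M\sqrt{\ln\gamma})$.
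\end{corollary}
\begin{proof}
For the lower bound, let $L=\lfloor\log_8(\gamma/2000)\rfloor\ge1$.
Since $M\ge\gamma Bn$, we have $\Delta\ge\gamma^2Bn\ge BnL$.
Theorem~\ref{thm:tradeoff} gives a regret of at least $M\sqrt L/1000-M/2000=\Omega(M\sqrt{\ln\gamma})$.

For the upper bound, use Theorem~\ref{thm:upper} with $300\gamma$ in place of $\gamma$.
From $M/M_\delta\le\sqrt{B/\delta}$, we get $300\gamma\le B/\delta$.
On $\delta$-persistent instances, the regret is therefore at most $117M_\delta+117M/(300\gamma)\le M/\gamma$.
Whenever $\Delta_T\le\Delta$, it is at most $117M+41M\sqrt{\ln(300\gamma)}$, since $Q_T\le B\Delta$.
\end{proof}

By Theorem~\ref{thm:lower}, the range of $\gamma$ cannot be extended upward by more than a constant factor.
We describe three consequences of the trade-off.

\paragraph{When the original bound is optimal.}
Let $T\ge n^2$ be large and $\delta=B\sqrt{n/T}$.
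Then $M=Bn(T/n)^{1/4}$, whereas $M_\delta=O(Bn\sqrt{\ln T})$.
Suppose that a proper learner achieves merely $Bn(T/n)^{1/8}$ on $\delta$-persistent instances.
Corollary~\ref{cor:frontier} forces it to incur $\Omega(\sqrt{Bn\Delta\ln T})$ on an instance with $\Delta_T\le\Delta$.
This matches \cite[Theorem~4.1]{STBO25} up to a constant factor.

\paragraph{The cost of removing the logarithm.}
Suppose that a proper learner has regret at most $AM$ whenever $\Delta_T\le\Delta$, for a constant $A\ge1$.
Let $L=\lceil(2000A)^2\rceil$.
If $\Delta\ge BnL$, Theorem~\ref{thm:tradeoff} gives $U\ge8^{-L}M=\Omega(\sqrt{Bn\delta T})$.
This applies to the algorithm of \cite{S26b}, so no refinement of its analysis can improve its dependence on $\delta$.
In the example above, such a proper learner incurs $\Omega(Bn(T/n)^{1/4})$ against a persistent agent.
The improper learner of Theorem~\ref{thm:improper} also has the $O(M)$ guarantee, yet incurs only $O(Bn\sqrt{\ln T})$.

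\paragraph{Other powers of the suboptimality.}
Fix $n\ge3$, $B=1$, and $p\in(1,2]$.
Suppose that proper learners, one for each horizon, guarantee $T^{o(1)}\bigl(1+\sqrt{\sum_t\delta_t^p}\bigr)$.
Apply Theorem~\ref{thm:tradeoff} with $\delta=T^{-1/p}$, $\Delta=\delta T$, $U=T^{o(1)}$, and $L=\lfloor\frac14\log_8\Delta\rfloor$.
For large $T$, we obtain an instance with $\sum_t\delta_t^p\le\Delta_T\le\Delta$ and regret $\Omega(\sqrt{(p-1)n\Delta\ln T})$.
Thus, among $p\in[1,2]$, a proper learner can have a horizon-independent bound of order $1+\sqrt{\sum_t\delta_t^p}$ only for $p=1$.

\section{Conclusion and discussion}
The $\sqrt{Bn\Delta_T\ln T}$ term of \cite{STBO25} can be improved by deleting $\ln T$ or by replacing $B\Delta_T$ with the sum of squared suboptimalities, but not by doing both.
We have determined the trade-off between these improvements for proper learners, as well as the minimax regret against persistent agents.

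Some limitations remain.
As in \cite{STBO25,S26b}, the regret is measured against the agent's actions; the shortfall from optimal actions is $R_T+\Delta_T$.
Our lower bounds are proved on the cube, and particular sets $\Theta$ may admit better rates.
The intermediate points of the trade-off and the improper learner use a known budget $\Delta$.
We also do not know whether the factor $\ln(B/\delta)$ is necessary in the i.i.d.\ setting.
Finally, it is open whether Corollary~\ref{cor:upper} can be achieved with per-round complexity independent of $T$.

\begin{thebibliography}{99}
\bibitem{AO01} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49(5):771--783, 2001.
\bibitem{BPS17} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: Inverse optimization through online learning. In \emph{ICML}, 2017.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
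\bibitem{BFL25} O.~Besbes, Y.~Fonseca, and I.~Lobel. Contextual inverse optimization: Offline and online learning. \emph{Operations Research}, 73(1):424--443, 2025.
\bibitem{C26} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes~Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.
\bibitem{CMZ25} T.~C.~Y. Chan, R.~Mahmood, and I.~Y. Zhu. Inverse optimization: Theory and applications. \emph{Operations Research}, 73(2):1046--1074, 2025.
\bibitem{C20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem{D26} P.~Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825v1, 2026. Withdrawn; see the account in \cite{S26a}.
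\bibitem{vEK16} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NeurIPS}, 2016.
\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.
\bibitem{G52} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 3:170--174, 1952.
\bibitem{GGK21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes~Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021.
\bibitem{G26} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes~Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{J48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204, 1948.
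\bibitem{KB80} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1):13--18, 1980.
\bibitem{K13} W.~M. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.
\bibitem{S26a} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{S26b} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{STBO25} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In \emph{NeurIPS}, 2025.
\bibitem{SJ12} P.~Shivaswamy and T.~Joachims. Online structured prediction via coactive learning. In \emph{ICML}, 2012.
\bibitem{Sp77} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.
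\bibitem{Z26} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
\end{thebibliography}

\appendix
\section{On removing the trade-off: improper learners}\label{app:improper}
We show that Theorem~\ref{thm:tradeoff} fails when the learner sees $X_t$ first.
The construction combines tests on covers at several scales, as in \cite{D26}, with a zero-sum game on the feasible set, as in \cite{S26a}.
We choose the weight update so that its second-order term involves only the agent's actions.
The learner is not computationally efficient.

\begin{theorem}\label{thm:improper}
For any $\Delta>0$, there is a randomized improper learner with the following property.
For every $\delta\in(0,B]$ and every instance with $\Delta_T\le\Delta$ and $\max_t\min\{\delta_t,B\}\le\delta$,
\[
\E[R_T]=O\Bigl(Bn+\sqrt{n\delta\Delta\ln(\mathrm eB/\delta)}\Bigr).
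\]
\end{theorem}
The learner does not use $\delta$.
Taking $\delta=B$ gives $O(Bn+\sqrt{Bn\Delta})$ on all instances with $\Delta_T\le\Delta$.
If $\Delta=\delta T$ with $\delta\le B/10$, the same learner achieves $O(M_\delta)$ on $\delta$-persistent instances.

\begin{proof}
Let $s_t(c,x)=\max_{x'\in X_t}\inpr{c,x'-x}$.
Let $\norm{\cdot}_\Theta$ be the norm on the span of $\Theta-\Theta$ whose unit ball is $\Theta-\Theta$.
Assumption~\ref{ass} gives $|s_t(c,x)-s_t(c',x)|\le B\norm{c-c'}_\Theta$ for $c,c'\in\Theta$ and $x\in X_t$.

Fix $c_0\in\Theta$.
The learner plays in the nonempty compact set $X_t'=\{x\in X_t:s_t(c_0,x)\le2B\}$.
Let $x_t'=x_t$ if $x_t\in X_t'$.
Otherwise, let $x_t'$ be an optimal action for $c_0$; in this case $s_t(c^*,x_t')\le B<\delta_t$.
In both cases, $x_t'\in X_t'$ and $s_t(c^*,x_t')\le\delta_t$, so
\begin{equation}\label{eq:gap}
R_T\le\sum_{t=1}^T\bigl(s_t(c^*,\hat x_t)-s_t(c^*,x_t')\bigr).
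\end{equation}

\emph{Tests.}
Let $B_k=2^{-k}B$, $\bar k=\lceil\log_2(2T)\rceil$, and $\Ncal_0=\{c_0\}$.
For $1\le k\le\bar k$, let $\Ncal_k\subseteq\Theta$ be a $2^{-k}$-net of $\Theta$ in $\norm{\cdot}_\Theta$.
By the usual volume argument, we can take $|\Ncal_k|\le(1+2^{k+1})^n\le8^{kn}$.
Define
\[
h_{t,k}(c,x)=\bigl(s_t(c,x)-3B_k\bigr)_+\qquad\text{and}\qquad\eta_k=\min\Bigl\{\tfrac14,\sqrt{knB_k/\Delta}\Bigr\}.
\]
A \emph{test} is a tuple $j=(k,c,c',\eta)$ with $1\le k\le\bar k$, $c\in\Ncal_k$, $c'\in\Ncal_{k-1}$, and $\eta\in\{1/4,\eta_k\}$.
Let $u_{t,j}(x)$ be $(h_{t,k}(c,x)-h_{t,k-1}(c',x))/(8B_k)$ clipped to $[-1,1]$, and let $f_{t,j}=\exp(\eta u_{t,j})$.
The test starts with weight $\omega_j=2^{-k-1}/(|\Ncal_k||\Ncal_{k-1}|)\ge\mathrm e^{-6kn}$.
The initial weights sum to at most one.

\emph{The learner.}
In round $t$, draw $\hat x_t$ from a distribution $P_t$ on $X_t'$ such that
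\begin{equation}\label{eq:game}
\sum_j\omega_j\,\E_{P_t}[f_{t,j}]\,\bigl(2-f_{t,j}(x)\bigr)\le\sum_j\omega_j\qquad\text{for all }x\in X_t'.
\end{equation}
Such a distribution exists by (F4).
Indeed, if $x$ is drawn from any distribution $P$, the response $P_t=P$ makes the expected left-hand side $\sum_j\omega_ja_j(2-a_j)\le\sum_j\omega_j$, where $a_j=\E_P[f_{t,j}]$.
After the feedback, multiply each $\omega_j$ by the positive number $\E_{P_t}[f_{t,j}]\,(2-f_{t,j}(x_t'))$.
The weights and the distributions $P_t$ are thus determined by the instance.

By \eqref{eq:game}, every weight stays at most one.
Jensen's inequality gives $\ln\E_{P_t}[f_{t,j}]\ge\eta\E[u_{t,j}(\hat x_t)]$.
Also, $\ln(2-\mathrm e^y)\ge-y-3y^2$ for $|y|\le1/4$, since the second derivative of the left-hand side is at least $-6$ there.
Taking the logarithm of the final weight of $j$, we obtain
\begin{equation}\label{eq:test}
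\sum_{t=1}^T\E\bigl[u_{t,j}(\hat x_t)-u_{t,j}(x_t')\bigr]\le\frac{6kn}{\eta}+3\eta\sum_{t=1}^Tu_{t,j}(x_t')^2 .
\end{equation}

\emph{Summing over the scales.}
Let $c_k\in\Ncal_k$ be nearest to $c^*$.
For fixed $t$ and $x\in X_t'$, abbreviate $s=s_t(c^*,x)$ and $h_k=h_{t,k}(c_k,x)$.
Then $h_0=0$ and $(s-4B_k)_+\le h_k\le(s-2B_k)_+$.
It follows that $0\le s-h_k\le4B_k$ and $|h_k-h_{k-1}|\le8B_k$, so no clipping occurs in the tests $(k,c_k,c_{k-1},\eta)$.
Moreover, $h_k=h_{k-1}=0$ if $s\le2B_k$.
For these tests, the last sum in \eqref{eq:test} is therefore at most
\[
N_k=|\{t:\delta_t>2B_k\}|\le\frac{\Delta}{2B_k}.
\]

Substitute $s=\sum_{k=1}^{\bar k}(h_k-h_{k-1})+(s-h_{\bar k})$ into \eqref{eq:gap}.
The remainder $s-h_{\bar k}$ contributes at most $4B_{\bar k}T\le2B$.
By \eqref{eq:test}, scale $k$ contributes at most $8B_k(6kn/\eta+3\eta N_k)$ in expectation, for either value of $\eta$.
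If $N_k=0$, the choice $\eta=1/4$ gives $192knB_k$.
If $N_k>0$, the choice $\eta=\eta_k$ gives at most $192knB_k+60\sqrt{knB_k\Delta}$.
The latter case requires $2B_k\le\delta$, because $2B_k\le B$ and some $\delta_t$ exceeds $2B_k$.
Hence,
\[
\E[R_T]\le2B+192n\sum_{k\ge1}kB_k+60\sum_{k\ge1:\,2B_k\le\delta}\sqrt{knB_k\Delta}
=O\Bigl(Bn+\sqrt{n\delta\Delta\ln(\mathrm eB/\delta)}\Bigr).\qedhere
\]
\end{proof}

\end{document}
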